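# Automatic Neyman Orthogonality Beyond Regression: Instrumental Variables and Multinomial Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Plugging an isotonic regression into a moment condition can give a $\sqrt n$-normal estimator with no tuning parameter and no correction term (Xu, 2020). This paper shows that the phenomenon survives when the monotone function solves an ill-posed instrumental variable equation. We define an isotonic IV estimator by a convex program that returns the isotonic regression when the regressor is its own instrument. For bounded outcomes and a bounded monotone function, we find a geometric condition under which this estimator is automatically Neyman orthogonal. With nondegenerate errors, the condition is necessary for any monotone estimator to have this property.

Under the condition, plug-in estimators are $\sqrt n$-normal and the bootstrap is valid, provided the moment is linear in the function, has a correction term of bounded variation, and meets standard Z-estimation conditions. The degree of ill-posedness is unrestricted, no convergence rate is used, and the function need not be identified. The estimator is efficient under completeness in both directions and a conditional variance bounded away from zero.

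We also obtain a tuning-parameter-free, $\sqrt n$-normal estimator for multinomial choice with any fixed number of alternatives and an unknown error distribution of full support, when the covariates have a smooth positive density on a cube. If the error differences have bounded densities, a one-step refinement attains the efficiency bound.

## 1 Introduction

Let the parameter $\beta_0\in\mathfrak B\subset\mathbb R^k$ be defined by

$$E[m(Z,\beta_0,h_0)]=0,\tag{1}$$

where $h_0$ is an unknown nondecreasing function. We do not assume that $h_0$ is a conditional mean. It is only known to satisfy

$$E[Y-Ah_0(X)\mid W]=0,\tag{2}$$

where $Y,A,X,W$ are real components of $Z$. For $A=1$ this is the nonparametric instrumental variable (IV) model. If also $W=X$, it is ordinary regression.

Let $\mathcal M$ be the set of nondecreasing functions from $\mathbb R$ to $[0,1]$. Any other known range reduces to this one, and an unknown range is treated in Section 2.3. Given an i.i.d. sample, put $e_i(h)=Y_i-A_ih(X_i)$. The *isotonic IV estimator* is

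$$\hat h\in\arg\min_{h\in\mathcal M}\ \Big\{\Big(\sum_{i=1}^n e_i(h)^2\Big)^{1/2}+\max_I\Big|\sum_{i:\,W_i\in I}e_i(h)\Big|\Big\},\tag{3}$$

where the maximum runs over all intervals $I\subset\mathbb R$. We estimate $\beta_0$ from the sample version of (1), with $\hat h$ in place of $h_0$ and nothing added.

### 1.1 Motivation and challenges

Building on Groeneboom and Hendrickx (2018) and Balabdaoui, Groeneboom and Hendrickx (2019), Xu (2020) pointed out a special property of isotonic regression. The sample average of its residuals against any function of bounded variation is $o_p(n^{-1/2})$. The correction term of Newey (1994) is such an average, so it never has to be estimated.

That theory requires the monotone function to be a conditional mean. The standard economic examples of monotone functions, demand and supply, usually are not, because prices are endogenous. This is also the case in which automatic orthogonality would save the most. Under (2), both $h_0$ and the correction term solve integral equations of the first kind, and a debiased estimator has to regularize each of them.

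The regression argument does not carry over. It uses the fact that residuals sum to zero on the blocks of the fit, together with a convergence rate faster than $n^{-1/4}$. Under (2) the blocks lie on the $X$ axis, while orthogonality is needed on the $W$ axis. Moreover, $h_0$ may be estimable only at a logarithmic rate, or may not be identified.

Our approach is to minimize the failure of orthogonality directly. This is the role of the second term in (3). A minimax argument shows that this term can be made $o_p(\sqrt n)$, however ill-posed the equation is. The first term selects one solution of (2). Consistency of $\hat h$ for that solution is then enough.

### 1.2 Examples and Literature

**Example 1: Monotone IV regression.** Let $A=1$ and let $\beta_0=\int\omega\,dh_0$ be a weighted average slope. Newey and Powell (2003) use compactness to estimate $h_0$ consistently, and Chetverikov and Wilhelm (2017) study the gains from monotonicity. Severini and Tripathi (2012) show that a square integrable correction term is necessary for regular estimation of such functionals.

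Known normality results use a sieve or a penalty, with rate or source conditions (Ai and Chen, 2003; Santos, 2011; Bennett et al., 2022, 2023; Bakhitov, 2026). Tan and Syrgkanis (2026) select the penalty from the data under a source condition. Chen, Cheng and Fang (2026) combine shape constraints with an estimated correction term. Kallus, Mao and Uehara (2021) obtain $\sqrt n$ rates for unpenalized minimax estimators. Santos (2012) derives the limit of a minimized moment criterion for testing, and his local analysis is the closest precursor of our Theorem 1. We know of no earlier asymptotically normal plug-in estimator for this model that is free of both tuning sequences and rate or source conditions.

**Example 2: Nonignorable nonresponse.** An outcome $X$ is observed only when $A=1$, and $P(A=1\mid X,W)=\pi(X)$ is monotone and bounded away from zero. Then (2) holds with $Y=1$ and $h_0=1/\pi$ (D'Haultfœuille, 2010), up to orientation and scale. The mean of $g(X)$ solves (1) with $m=Ag(X)h(X)-\beta$. This extends isotonic inverse probability weighting to selection on the outcome.

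**Example 3: Multinomial choice.** An agent chooses among $J+1$ alternatives. Utilities are linear in covariates, and the errors have an unknown joint distribution function. For $J=1$, isotonic score estimators are $\sqrt n$-normal without tuning, but their efficient versions use a bandwidth, as do Klein and Spady (1993). For $J\ge2$, Lee (1995) obtains normality by kernel smoothing, and Fox (2007) and Shi, Shum and Song (2018) prove consistency of estimators based on inequalities. We know of no earlier tuning-parameter-free $\sqrt n$-normal estimator for $J\ge 2$.

### 1.3 Contribution and structure of this paper

The results are as follows.

1. For bounded $Y$ and $A$, Theorem 1 gives a condition under which (3) is automatically orthogonal. With nondegenerate errors, no monotone estimator is automatically orthogonal when the condition fails.
2. Theorem 2 deduces $\sqrt n$-normality for moments that are linear in $h$ and have a correction term of bounded variation. Efficiency follows under completeness and a lower bound on the conditional variance.
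3. Ill-posedness can help. In regression, one flat piece of $h_0$ destroys automatic orthogonality. With a Gaussian first stage, it holds as soon as the points of increase of $h_0$ have a finite accumulation point (Proposition 2).
4. Theorem 3 treats identified models that are overidentified or in which the unknown function depends on $\beta$. For multinomial choice with smoothly distributed covariates and errors of full support, Theorem 4 gives $\sqrt n$-normality. Theorem 5 gives efficiency when the error differences have bounded densities.
5. Theorem 6 proves bootstrap validity in the asymptotically normal cases of Theorems 2–4.

By *tuning-parameter-free* we mean that no bandwidth, sieve dimension or penalty level has to be matched to unknown features of the distribution. Our criteria are sums of terms with unit weights. Other positive constant weights would leave the theorems valid, though they may matter in finite samples.

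Section 2 treats (1)–(2). Section 3 treats multi-dimensional models, and Section 4 the bootstrap. Proofs are in the Appendix.

## 2 Z-estimation with a plug-in isotonic IV estimator

Write $P$ for expectation, $\mathbb P_n$ for the sample mean, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The norms of $L^2(P)$ and $L^2(\mathbb P_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$. Put

$$U_h=Y-Ah(X),\qquad \Delta_n(h)=\max_I\big|\mathbb P_n[1_I(W)U_h]\big|.$$

After division by $\sqrt n$, the criterion in (3) is

$$\|U_h\|_n+\sqrt n\,\Delta_n(h).\tag{4}$$

Let $BV$ be the functions of bounded variation on $\mathbb R$. Summation by parts gives

$$\big|\mathbb P_n[q(W)U_h]\big|\le\big(\sup|q|+\mathrm{TV}(q)\big)\,\Delta_n(h),\qquad q\in BV.\tag{5}$$

Thus $\Delta_n(\hat h)$ is an observable bound on all correction terms of bounded variation at once.

### 2.1 Properties of the isotonic IV estimator

The first result explains the name.

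**Proposition 1.** *If $A=1$, $W=X$ and $0\le Y\le1$, then $\hat h$ equals the isotonic regression of $Y$ on $X$ at the sample points.*

We use one basic assumption.

**A1** $Y$ and $A$ are bounded, and (2) has a solution $h_0\in\mathcal M$.

The solution need not be unique. Let $\mathcal U_0=\{U_h:h\in\mathcal M,\ E[U_h\mid W]=0\}$. This set is convex and compact in $L^2(P)$, so it has a unique element $U_*=U_{h_*}$ of least norm.

**Condition N** If $q\in BV$ and $E[q(W)U_h]\ge0$ for all $h\in\mathcal M$, then $q(W)=0$ almost surely.

In words, each moment $E[q(W)U_h]$ with $q(W)\neq0$ can be moved away from zero in both directions without leaving $\mathcal M$.

**Theorem 1. (Automatic orthogonality)** *Assume A1 and consider the statements:*

*(i) Condition N holds.*

*(ii) $\Delta_n(\hat h)=o_p(n^{-1/2})$.*

*(iii) Some estimator $\tilde h$ with values in $\mathcal M$ satisfies $\mathbb P_n[q(W)U_{\tilde h}]=o_p(n^{-1/2})$ for every $q\in BV$.*

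*Then (i) implies (ii), (iii) and $\|U_{\hat h}-U_*\|=o_p(1)$. If $E[U^2\mid W]>0$ almost surely for each $U\in\mathcal U_0$, the three statements are equivalent.*

We say that $h_0$ has a *flat piece* if $P(h_0(X)=c)>0$ for some $c$. Its *points of increase* form the support of $dh_0$.

**Proposition 2.** *Assume A1, and let the distribution of $X$ have no atoms.*

*(a) If $h_0$ has no flat piece, Condition N holds if and only if $q\in BV$ and $E[Aq(W)\mid X]=0$ imply $q(W)=0$ almost surely.*

*(b) If $A=1$ and $W=X$, Condition N holds if and only if $h_0$ has no flat piece.*

*(c) Let $A=1$ and let $(X,W)$ be standard bivariate normal with correlation $r$, $0<|r|<1$. Condition N holds if the points of increase of $h_0$ have a finite accumulation point. It fails if they are finite in number.*

**Remark 1.** Lemma 1 of Xu (2020) is stated without excluding flat pieces. Part (b) and Theorem 1 show that they must be excluded, and that a derivative bounded away from zero is not needed. This agrees with the known behavior of the least concave majorant (Beare and Fang, 2017).

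### 2.2 Efficiency and the plug-in estimator

Let $\dim m=k$, and let $\hat\beta$ minimize $|\mathbb P_nm(Z,\beta,\hat h)|$ over $\mathfrak B$ up to $o_p(n^{-1/2})$.

**A2** There is a vector $q$ of $k$ functions in $BV$ such that

$$E[m(Z,\beta_0,h)+q(W)U_h]=0\quad\text{for all }h\in\mathcal M.\tag{6}$$

**A3** (i) $\mathfrak B$ is compact, and $\beta_0$ is an interior point and the only zero of $Pm(Z,\cdot,h_*)$. (ii) The class $\{m(\cdot,\beta,h)\}$ is Donsker. As an element of $L^2(P)$, $m(\cdot,\beta,h)$ is a continuous function of $(\beta,U_h)\in\mathfrak B\times L^2(P)$. (iii) Near $\beta_0$, $Pm(Z,\beta,h)$ is differentiable in $\beta$, and its derivative tends to a nonsingular matrix $-M_\beta$ as $(\beta,U_h)\to(\beta_0,U_*)$.

A3 collects the usual conditions for Z-estimation. A2 says that $m+qU_h$ is the orthogonalized moment, and it forces $Pm(Z,\beta_0,h)$ to be affine in $h$.

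For $m=m_0(Z,\beta)+D(Z,\beta)h(X)$, and given (1), equation (6) reads $E[Aq(W)\mid X]=E[D(Z,\beta_0)\mid X]$. In regression this is the bounded variation condition in Xu's assumption A4. In IV regression it is the necessary condition of Severini and Tripathi, with $BV$ in place of $L^2$. The function $q$ is never computed.

**Theorem 2. (Normality and efficiency)** *Under A1–A3 and Condition N,*

$$\sqrt n(\hat\beta-\beta_0)=\sqrt n\,\mathbb P_n\psi+o_p(1)\ \xrightarrow{d}\ N(0,P\psi\psi'),\qquad \psi=M_\beta^{-1}\{m(Z,\beta_0,h_*)+q(W)U_*\}.\tag{7}$$

*Suppose in addition that $\mathcal U_0=\{U_*\}$, that $E[U_*^2\mid W]$ is bounded away from zero, and that no nonzero $g(W)\in L^2(P)$ is orthogonal to every $U_h$. Then $\psi$ is the efficient influence function in the model (1)–(2).*

The last condition says that $E[Ag(W)\mid X]=0$ only for $g(W)=0$. This is local just-identification in the sense of Chen and Santos (2018).

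**Example 1 continued.** The Gaussian first stage is severely ill-posed, with singular values $|r|^j$.

**Corollary 1.** *In the setting of Proposition 2(c), let the points of increase of $h_0$ have a finite accumulation point. Let $\omega$ be any normal density with variance in $(1-r^2,1)$. Then $\int\omega\,d\hat h$ is a $\sqrt n$-normal estimator of $\int\omega\,dh_0$. It is efficient if $E[U_{h_0}^2\mid W]$ is bounded away from zero.*

**Remark 2.** Comparing (4) at $\hat h$ and $h_0$ gives $\Delta_n(\hat h)=O_p(n^{-1/2})$ even when Condition N fails. By (5) and (6), $\mathbb P_nm(Z,\beta_0,\hat h)=O_p(n^{-1/2})$. For moments of the form $m_1(Z,h)-\beta$, the estimator therefore remains $\sqrt n$-consistent.

### 2.3 The cases of flat pieces and of an unknown range

Both restrictions can be removed by small changes to (3). Write $\operatorname{osc}(h)=\sup h-\inf h$.

**Proposition 3.** *(a) Assume A1. Theorems 1 and 2 hold with $\mathcal M$ replaced by $\mathcal M'=\{2h_1-h_2:h_1,h_2\in\mathcal M\}$ in (3), $\mathcal U_0$, A2, A3 and Condition N. For every $h_0\in\mathcal M$, Condition N then says only that $q\in BV$ and $E[Aq(W)\mid X]=0$ imply $q(W)=0$ almost surely.*

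*(b) Let $\mathcal M_\infty$ be the set of all bounded nondecreasing functions, and assume A1 and Condition N for $\mathcal M_\infty$. Suppose that $P(A\ne0)>0$ and that $Y$ is not almost surely of the form $Ag(X)$. Let $\hat h$ minimize (4) plus $\operatorname{osc}(h)$ over $\mathcal M_\infty$, and let $h_*$ minimize $\|U_h\|+\operatorname{osc}(h)$ among the solutions of (2). Then $\Delta_n(\hat h)=o_p(n^{-1/2})$. The expansion (7) holds if A2 holds on $\mathcal M_\infty$ and A3 holds on its uniformly bounded subsets.*

## 3 Multi-dimensional models

### 3.1 Several regressors and instruments

The proofs of Theorems 1 and 2 use three properties of $\mathcal M$: it is convex, it is uniformly bounded and Donsker, and $\{U_h\}$ is compact in $L^2(P)$. Both theorems therefore hold for vector $X$ and any class with these properties. One example is the class of sums of bounded monotone functions of the coordinates.

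They also hold for vector $W$ if intervals are replaced by boxes. Then $BV$ stands for the multiples of the $L^2$-closed convex hull of the signed indicators of boxes. It contains all distribution functions of finite signed measures.

### 3.2 Overidentification and dependence on $\beta$

Condition N can fail simply because there are surplus instruments. For this case we use a quadratic criterion. Consider

$$E[\rho(Z,\beta_0,h_0)\mid W]=0,$$

where $\rho$ takes values in $\mathbb R^J$ and is affine in $h$, and $h$ ranges over a convex set $\mathcal H$. The function $\rho$ may be discontinuous in $\beta$, and $\beta$ may enter the argument of $h$.

Fix a bounded measurable positive semidefinite kernel $K$ with a separable reproducing kernel Hilbert space, and let $\mathbb H$ be the $J$-fold product of that space. Define elements of $\mathbb H$ by $M_n(\beta,h)=\mathbb P_n[K(\cdot,W)\rho]$ and $M(\beta,h)=P[K(\cdot,W)\rho]$. Then $\langle q,M_n\rangle=\mathbb P_n[q(W)'\rho]$ for $q\in\mathbb H$. Let $(\hat\beta,\hat h)$ minimize, up to $o_p(n^{-1/2})$,

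$$\|M_n(\beta,h)\|_{\mathbb H}=\frac1n\Big\{\sum_{i,j}K(W_i,W_j)\,\rho(Z_i,\beta,h)'\rho(Z_j,\beta,h)\Big\}^{1/2}.\tag{8}$$

This is a minimum distance criterion of the type used by Manski (1983) and Domínguez and Lobato (2004). Here it is minimized over all of $\mathfrak B\times\mathcal H$, with no sieve or penalty.

Put $\rho_0=\rho(\cdot,\beta_0,h_0)$. Let $\mathcal C$ be the closed convex cone, and $\mathcal T$ the closed linear space, generated by $\{M(\beta_0,h):h\in\mathcal H\}$.

**B1** $\beta_0$ is interior to $\mathfrak B$, the class $\{\rho(\cdot,\beta,h)\}$ is uniformly bounded and Donsker, and $M(\beta,h_0)\to0$ as $\beta\to\beta_0$.

**B2** If $M(\beta_n,h_n)\to0$, then $\beta_n\to\beta_0$ and $\|\rho(\cdot,\beta_n,h_n)-\rho_0\|\to0$.

**B3** There is $\Gamma\in\mathbb H^k$ such that, whenever $M(\beta_n,h_n)\to0$,
$$M(\beta_n,h_n)-M(\beta_0,h_n)=\Gamma(\beta_n-\beta_0)+o(|\beta_n-\beta_0|).$$

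**B4** $\Gamma b\notin\mathcal T$ for $b\neq0$.

Let $S\in\mathbb H^k$ be the projection of $\Gamma$ on $\mathcal T^\perp$, and let $\langle S,S\rangle$ be its Gram matrix.

**Theorem 3.** *Under B1–B4, $\sqrt n(\hat\beta-\beta_0)$ converges in distribution to the minimizer of $b\mapsto\inf_{c\in\mathcal C}\|G+\Gamma b+c\|_{\mathbb H}$, where $G$ is the Gaussian limit of $\sqrt nM_n(\beta_0,h_0)$. If $\mathcal C=\mathcal T$, then $\mathbb P_n[q(W)'\rho(Z,\hat\beta,\hat h)]=o_p(n^{-1/2})$ for every $q\in\mathcal T$, and*

$$\sqrt n(\hat\beta-\beta_0)=-\langle S,S\rangle^{-1}\sqrt n\,\mathbb P_n[S(W)'\rho_0]+o_p(1).\tag{9}$$

The proof carries the arguments of Pakes and Pollard (1989) and Geyer (1994) to an infinite-dimensional cone. By the bipolar theorem, $\mathcal C=\mathcal T$ holds exactly when every $q\in\mathbb H$ with $E[q(W)'\rho(Z,\beta_0,h)]\ge0$ for all $h$ gives equality for all $h$.

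### 3.3 Multinomial choice

**Example 3 continued.** Write $x=(x_1,x_2)\in\mathbb R^J\times\mathbb R^{J\times k}$ and $v_\beta(x)=x_1+x_2\beta$. Alternative $0$ has utility zero. The others have utilities $v_{\beta_0}(X)+\varepsilon$, where $\varepsilon\sim F_0$ is independent of $X$.

For $v\in\mathbb R^J$, let the $j$th coordinate of $y(v)\in\{0,1\}^J$ indicate that $v_j$ exceeds zero and every other $v_l$. We observe $X$ and $Y=y(v_{\beta_0}(X)+\varepsilon)$. Put

$$p_F(v)=\int y(v+u)\,dF(u),\qquad p_0=p_{F_0}\circ v_{\beta_0}.$$

**C1** $\mathfrak B$ is compact with $\beta_0$ in its interior. With $d=J(k+1)$, $X$ has a positive, $d$ times continuously differentiable density $f$ on $\mathcal X=[0,1]^d$.

We apply (8) with $W=X$, $\rho=Y-p_F(v_\beta(X))$ and $K(x,\bar x)=\prod_{l=1}^d\{\min(x_l,\bar x_l)-x_l\bar x_l\}$. The nuisance parameter $F$ ranges over all distributions on $\mathbb R^J$.

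**Theorem 4. (Multinomial choice)** *Assume C1. If $p_0(X)$ is not almost surely constant, then B1–B4 hold and $\hat\beta$ is $\sqrt n$-consistent. If $F_0$ has support $\mathbb R^J$, then $p_0(X)$ is not almost surely constant, $\mathcal C=\mathcal T$, and $\hat\beta$ is asymptotically normal with expansion (9).*

No density is required of $F_0$. The estimator need not be efficient, because the model is overidentified. To reach the bound we add one assumption.

**C2** $F_0$ has support $\mathbb R^J$, and each $\varepsilon_j$ and each $\varepsilon_j-\varepsilon_l$, $j\ne l$, has a bounded density.

Under C2, $p_{F_0}$ is Lipschitz, and all $J+1$ choice probabilities are bounded away from zero on $\mathcal X$. Let $D_1$ denote the weak Jacobian in $x_1$, and put $R=(D_1p_0)x_2$ and $\Sigma=\operatorname{diag}(p_0)-p_0p_0'$. Let $T$ be the closed span in $L^2(P)$ of the functions $(p_F-p_{F'})\circ v_{\beta_0}$. Define the $J\times k$ matrix function $s$ through its columns by

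$$s_l\perp T,\qquad \Sigma s_l-R_l\in T.$$

That is, $\Sigma s_l$ is the residual from projecting $R_l$ on $T$ with weight $\Sigma^{-1}$. The efficient information is $\mathcal I=P[s'\Sigma s]=P[s'R]$.

Split the sample into two halves. In steps 1–3, $n$ is the size of the half in use.

1. On the first half, compute $\hat\beta$ as in Theorem 4. Then choose $\tilde p=p_F\circ v_{\hat\beta}$ by minimizing over $F$, up to $o_p(1)$,
$$\sqrt n\|M_n(\hat\beta,F)\|_{\mathbb H}+\kappa(p_F\circ v_{\hat\beta}),\qquad \kappa(g)=\|D_1g\|_{L^2(\mathcal X)}+\max_{0\le j\le J}\|1/g^j\|_{L^\infty(\mathcal X)}.\tag{10}$$
Here $g^0=1-\sum_{j\ge1}g^j$, and $\kappa(g)=\infty$ if $D_1g\notin L^2$. Form $\tilde R$ and $\tilde\Sigma$ from $\tilde p$.

2. On the second half, attach a weight in $\mathbb R^J$ to each observation. For each $l\le k$, let the weights $\hat u_l$ minimize
$$\mathbb P_n[u'\tilde\Sigma u-2u'\tilde R_l]+nN(u)^2,\qquad N(u)=\sup_{F,F'}\mathbb P_n\big[u'(p_F-p_{F'})\circ v_{\hat\beta}\big].\tag{11}$$

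3. With $\hat u=(\hat u_1,\dots,\hat u_k)$ and $\hat{\mathcal I}=\mathbb P_n[\hat u'\tilde R]$, compute $\hat\beta+\hat{\mathcal I}^{-1}\mathbb P_n[\hat u'(Y-\tilde p)]$ on the second half.

Exchange the halves, and let $\tilde\beta$ be the average of the two results. The term $\kappa$ in (10) selects among nearly optimal fits, as $\|U_h\|_n$ does in (4), and its weight does not depend on any smoothness. The weights (11) adapt the minimax linear weights of Donoho (1994) and Hirshberg and Wager (2021). The sample splitting follows Schick (1986).

**Theorem 5. (Efficiency)** *Under C1 and C2, $\mathcal I$ is nonsingular, $\hat{\mathcal I}\xrightarrow{p}\mathcal I$, and*

$$\sqrt n(\tilde\beta-\beta_0)=\mathcal I^{-1}\sqrt n\,\mathbb P_n[s'(Y-p_0)]+o_p(1)\ \xrightarrow{d}\ N(0,\mathcal I^{-1}).$$

*This is the semiparametric efficiency bound.*

## 4 Bootstrap inference

The variances in (7) and (9) involve $q$ and $S$, which solve inverse problems. The bootstrap avoids them. Draw $n$ observations from the sample with replacement, recompute the estimator, and call the result $\hat\beta^*$.

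**Theorem 6.** *Suppose that the assumptions leading to (7) or to (9) hold, and that the limiting variance is nonsingular. With $P^*$ the bootstrap law given the data,*

$$\sup_{t\in\mathbb R^k}\Big|P^*\{\sqrt n(\hat\beta^*-\hat\beta)\le t\}-P\{\sqrt n(\hat\beta-\beta_0)\le t\}\Big|\xrightarrow{p}0.$$

## 5 Conclusion

Automatic orthogonality does not require the monotone function to be a regression, or to be estimable at any particular rate. With bounded data and nondegenerate errors, it is available exactly when monotone perturbations can move every moment in both directions. This yields tuning-parameter-free inference in ill-posed IV models, and a variant of the argument does the same for multinomial choice.

The results have three main limits. The asymptotics are for a fixed distribution and are not uniform over weak instruments. Moments that are nonlinear in $h$ are excluded, since they would require a rate for $\hat h$. Finally, efficiency in overidentified IV models is not established.

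## A Mathematical appendix

Probabilities are outer probabilities where necessary. VW refers to van der Vaart and Wellner (1996). Bounded monotone functions and VC classes of sets are Donsker. So are convex hulls and products of uniformly bounded Donsker classes (VW, Theorems 2.5.2, 2.7.5 and 2.10.3, Example 2.10.8). For a Donsker class that is bounded in $L^2(P)$ we use

$$\sup_g|\mathbb G_ng|=O_p(1),\qquad \sup_{\|g-g'\|\le\eta_n}|\mathbb G_n(g-g')|=o_p(1)\ \text{ whenever }\eta_n\to0.\tag{12}$$

We also use the minimax theorem of Fan (1953). If $a$ ranges over a compact convex set, $b$ ranges over a convex set, and $L(a,b)$ is affine in each argument and continuous in $a$, then $\min_a\sup_bL=\sup_b\min_aL$.

### A.1 Proof of Proposition 1

The isotonic regression $\bar h$ takes values in $[0,1]$, and its fitted values uniquely minimize the first term of (3). We show that they also minimize the second.

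Order the sample by $X$, and let $S_j(h)=\sum_{i\le j}e_i(h)$, where $j$ runs over $0$ and the ends of the groups of tied values. The second term equals $\max_jS_j(h)-\min_jS_j(h)$. By the greatest convex minorant characterization, $S_j(\bar h)\ge0$, with equality at the ends of the blocks of $\bar h$.

Let $j$ maximize $S_j(\bar h)$, and let $a\le j\le b$ be the ends of its block. On this block $\bar h$ is constant. For any nondecreasing $h$, the difference $S(h)-S(\bar h)$ is therefore concave on $[a,b]$. Hence

$$S_j(h)-S_j(\bar h)\ge\min\{S_a(h),S_b(h)\}.$$

So the second term at $h$ is at least $S_j(\bar h)$, which is its value at $\bar h$. This is a form of the classical fact that a shifted convex minorant is a best uniform convex approximation. ∎

### A.2 Proof of Theorem 1

Let $Q$ be the convex hull of the functions $\pm1_I$, so that $\Delta_n(h)=\sup_{q\in Q}\mathbb P_n[qU_h]$. By Helly's selection theorem, the $L^2$-closure $\bar Q$ is compact, and its elements have versions in $BV$. For the same reason, $\mathcal U=\{U_h:h\in\mathcal M\}$ is compact.

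The classes $\{qU_h\}$ and $\{U_h^2\}$ are Donsker. Thus $\Omega_n=\sup_{q\in Q,h}|\mathbb G_n[qU_h]|$ is $O_p(1)$, and $\|U_h\|_n-\|U_h\|=o_p(1)$ uniformly in $h$.

**Step 1: A nearly orthogonal competitor.** Assume (i), and put

$$\lambda(q)=\max_{U\in\mathcal U}\{-P[qU]\}.$$

This function is continuous on $\bar Q$. It is nonnegative because $P[qU_*]=0$, and by Condition N it is positive for $q\neq0$. By compactness, for each $\eta>0$,

$$c(\eta)=\inf\{\lambda(q):q\in\bar Q,\ \|q\|\ge\eta\}>0.$$

Let $t=n^{-1/4}$. For $h\in\mathcal M$, put $h^t=(1-t)h_*+th\in\mathcal M$. Then

$$\sqrt n\,\mathbb P_n[qU_{h^t}]=\mathbb G_n[qU_*]+n^{1/4}P[qU_h]+t\,\mathbb G_n[q(U_h-U_*)].$$

Take the supremum over $q\in Q$ and the minimum over $U_h\in\mathcal U$. The minimax theorem, applied to the first two terms, gives

$$\begin{aligned}
\inf_h\sqrt n\,\Delta_n(h^t)&\le\sup_{q\in Q}\big\{\mathbb G_n[qU_*]-n^{1/4}\lambda(q)\big\}+2t\Omega_n\\
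&\le\max\Big\{\sup_{q\in Q,\ \|q\|<\eta}|\mathbb G_n[qU_*]|,\ \ \Omega_n-n^{1/4}c(\eta)\Big\}+2t\Omega_n.
\end{aligned}$$

Let $\eta=\eta_n\to0$ so slowly that $n^{1/4}c(\eta_n)\to\infty$. Since $U_*$ is bounded, (12) shows that the right side is $o_p(1)$. Also $\|U_{h^t}-U_*\|_n=O(t)$ uniformly in $h$. As $\hat h$ minimizes (4),

$$\|U_{\hat h}\|+\sqrt n\,\Delta_n(\hat h)\le\|U_*\|+o_p(1).\tag{13}$$

**Step 2: Consistency and (ii).** By (13) and (12),

$$\sup_I|P[1_IU_{\hat h}]|=o_p(1),\qquad \|U_{\hat h}\|\le\|U_*\|+o_p(1).$$

Consider a deterministic sequence in the compact set $\mathcal U$ that has these two properties, with $o(1)$ in place of $o_p(1)$. Each of its limit points lies in $\mathcal U_0$ and has norm at most $\|U_*\|$, so it equals $U_*$. It follows that $\|U_{\hat h}-U_*\|=o_p(1)$. Substituting in (13) gives (ii). Statement (iii) follows from (ii) by (5).

**Step 3: Necessity.** Assume the variance condition and (iii). Suppose that some nonzero $q\in BV$ has $P[qU_h]\ge0$ for all $h$.

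By (iii) and (12), $P[1_IU_{\tilde h}]=o_p(1)$ for each $I$. For $\epsilon>0$, the compact set $\{U\in\mathcal U:\operatorname{dist}(U,\mathcal U_0)\ge\epsilon\}$ is covered by finitely many open sets of the form $\{|P[1_IU]|>\delta\}$ with $\delta>0$. Hence $\operatorname{dist}(U_{\tilde h},\mathcal U_0)=o_p(1)$, and by (12),

$$\sqrt n\,\mathbb P_n[qU_{\tilde h}]\ge\mathbb G_n[qU_{\tilde h}]\ge\inf_{g\in q\mathcal U_0}\mathbb G_ng-o_p(1).$$

The infimum converges in distribution to $\inf_{q\mathcal U_0}\mathbb G$, where $\mathbb G$ is the limiting Gaussian process.

The set $q\mathcal U_0$ is compact and convex, and its elements have mean zero. By the variance condition it does not contain $0$. Its element $g_*$ of least norm therefore satisfies $P[gg_*]\ge\|g_*\|^2>0$ for all $g\in q\mathcal U_0$. Write

$$\mathbb Gg=\frac{P[gg_*]}{\|g_*\|^2}\,\mathbb Gg_*+\mathbb G'g,$$

where $\mathbb G'$ has bounded paths and is independent of $\mathbb Gg_*$. Then $\inf_{q\mathcal U_0}\mathbb G>1$ with positive probability. This contradicts (iii). ∎

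### A.3 Proof of Proposition 2

Identify $h\in\mathcal M$ with the probability measure $\mu$ on $[-\infty,\infty]$ that has $\mu[-\infty,x]=h(x+)$, and let $\mu_0$ correspond to $h_0$. The function

$$a_q(x)=E[Aq(W)1\{X\ge x\}]$$

is continuous on $[-\infty,\infty]$ and vanishes at $+\infty$. We have $E[qU_h]=\int a_q\,d(\mu_0-\mu)$. So $E[qU_h]\ge0$ for all $h$ if and only if $a_q$ attains its maximum at every point of the support of $\mu_0$.

(a) If $E[Aq\mid X]=0$, then $a_q=0$, and a nonzero such $q$ violates Condition N. Conversely, suppose that $a_q$ is maximal on the support of $\mu_0$. Each interval complementary to the support has $X$-probability zero, so $a_q$ is constant on it. Thus $a_q$ is constant, hence zero, and $E[Aq\mid X]=0$.

(b) Sufficiency follows from (a). If $h_0$ is constant on an interval of positive probability, divide it into a left part $I_1$ and a right part $I_2$ of equal probability. Then $q=1_{I_1}-1_{I_2}$ violates Condition N.

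(c) Write $X=rW+\sigma V$, with $\sigma^2=1-r^2$ and $V$ an independent standard normal variable. The function $a_q$ is real analytic, being a Gaussian convolution of a bounded function. If it is constant on a set with a finite accumulation point, it is identically zero. Then $E[q(W)\mid X]=0$. This operator multiplies the $j$th Hermite coefficient by $r^j\ne0$, so $q=0$.

Now let the points of increase be $x_1,\dots,x_N$. For a polynomial $\pi$, put $H(w)=\pi(w)e^{-w^2}$ and $q=-H'/\phi\in BV$, where $\phi$ is the standard normal density. Then

$$a_q(x)=\operatorname{sign}(r)\,E\,H\big((x-\sigma V)/r\big).\tag{14}$$

Completing the square shows that this equals $\tilde\pi(x)e^{-cx^2}$, where $c>0$ is fixed and $\pi\mapsto\tilde\pi$ is linear and preserves degree. We may therefore arrange that $\tilde\pi(x)=-\prod_j(x-x_j)^2$. Then $a_q\le0$, with equality at each $x_j$ and at $\pm\infty$. So Condition N fails. ∎

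### A.4 Proof of Theorem 2 and Corollary 1

**Step 1: The expansion.** By Theorem 1 and A3(ii), $\mathbb P_nm(Z,\beta,\hat h)\to Pm(Z,\beta,h_*)$ in probability, uniformly in $\beta$. So $\hat\beta$ is consistent by A3(i). By (6),

$$\sqrt n\,\mathbb P_nm(Z,\beta_0,\hat h)=\mathbb G_n[m(Z,\beta_0,\hat h)+qU_{\hat h}]-\sqrt n\,\mathbb P_n[qU_{\hat h}].$$

The last term is $o_p(1)$ by (5) and Theorem 1. By (12), the first equals $M_\beta\sqrt n\,\mathbb P_n\psi+o_p(1)$. For any random $\beta_n\to\beta_0$ in probability, (12) and A3(iii) then give

$$\mathbb P_nm(Z,\beta_n,\hat h)=M_\beta\mathbb P_n\psi-(M_\beta+o_p(1))(\beta_n-\beta_0)+o_p(n^{-1/2}).$$

The choice $\beta_n=\beta_0+\mathbb P_n\psi$ shows that the infimum defining $\hat\beta$ is $o_p(n^{-1/2})$. The choice $\beta_n=\hat\beta$ then gives (7).

**Step 2: Submodels.** Write $U=U_*$ and $\sigma^2(W)=E[U^2\mid W]$. Let $v=c(h-h_*)$ with $c\ge0$ and $h\in\mathcal M$. Let $g$ be bounded with mean zero and $E[gU\mid W]=E[Av\mid W]$. For small $t\ge0$, put $h_t=h_*+tv$ and

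$$\frac{dP_t}{dP}=1+tg+t^2a_t(W)U,\qquad a_t=\frac{E[gAv\mid W]}{\sigma^2(W)-tE[UAv\mid W]}.$$

Direct multiplication shows that (2) holds for $(P_t,h_t)$. The score of this path is $g$, and these scores form a convex cone. By (6) and A3, as $(t,\beta)\to(0,\beta_0)$,

$$P_tm(Z,\beta,h_t)=P_t[m(Z,\beta,h_t)+qU_{h_t}]=M_\beta\{tP[\psi g]-(\beta-\beta_0)\}+o(t+|\beta-\beta_0|).$$

So (1) has a root $\beta_t=\beta_0+tP[\psi g]+o(t)$, by Brouwer's theorem. Thus $\psi$ is a gradient.

**Step 3: The scores have dense span.** Let $\xi\in L^2(P)$ have mean zero and be orthogonal to all of them. For bounded $b(Z)$, the function $g=b-Pb-UE[bU\mid W]/\sigma^2$ is a score with $v=0$. Orthogonality for all $b$ gives $\xi=U\gamma(W)$, where $\gamma=E[\xi U\mid W]/\sigma^2\in L^2(P)$.

Next, $g=UE[Av\mid W]/\sigma^2$ is a score for each $v$. This gives $P[\gamma Av]=0$, so $\gamma(W)$ is orthogonal to every $U_h$. Hence $\gamma=0$ and $\xi=0$. The gradient $\psi$ therefore lies in the closed span of a convex tangent cone. It is the efficient influence function, and no regular estimator has smaller asymptotic variance (van der Vaart, 1998, Theorem 25.20).

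**The corollary.** Take $m=\int\omega\,dh-\beta=-\int\omega'h\,dx-\beta$, which satisfies A3. In (14), let $H$ be a multiple of a normal density with variance $\tau^2<1$. Then $q=-H'/\phi\in BV$, and $a_q$ is a multiple of a normal density with variance $r^2\tau^2+1-r^2$. So $H$ can be chosen to make $a_q=\omega$, which is A2. Condition N holds by Proposition 2(c). Both completeness conditions follow from the Hermite expansion. ∎

### A.5 Proof of Proposition 3

(a) The class $\mathcal M'$ has the three properties listed in Section 3.1, so the proofs above apply. It contains $h_0\pm(h_1-h_2)$ for all $h_1,h_2\in\mathcal M$. Hence $E[qU_h]\ge0$ on $\mathcal M'$ if and only if $E[Aq\mid X]=0$.

(b) A minimizer $h_*$ exists by Helly's theorem, because $\operatorname{osc}$ is lower semicontinuous under pointwise limits. By convexity, the residuals of two minimizers are proportional. They must then be equal, since otherwise $Y=Ag(X)$.

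The criterion at $\hat h$ is $O_p(1)$, by comparison with $h_*$. This bounds $\operatorname{osc}(\hat h)$ and $\|U_{\hat h}\|_n$, and hence $\sup|\hat h|$, in probability. So we may work in the class of nondecreasing functions bounded by a large constant $C>\sup|h_*|$. Condition N passes to this class, because it contains an initial segment from $h_*$ toward each $h\in\mathcal M_\infty$.

Step 1 of A.2 now gives (13), with $\operatorname{osc}(\hat h)$ added on the left and $\operatorname{osc}(h_*)$ on the right. By lower semicontinuity, Step 2 gives $\|U_{\hat h}-U_*\|=o_p(1)$ and $\operatorname{osc}(\hat h)\ge\operatorname{osc}(h_*)-o_p(1)$. Hence $\sqrt n\Delta_n(\hat h)=o_p(1)$, and Step 1 of A.4 applies. ∎

### A.6 Proof of Theorem 3

By the central limit theorem in Hilbert space, the unit ball of $\mathbb H$ is a bounded Donsker class, and $G_n=\sqrt nM_n(\beta_0,h_0)$ converges in distribution to $G$. Apply (12) to products of this ball with the class in B1. It follows that $\sqrt n(M_n-M)$ is uniformly $O_p(1)$. By B2, it equals $G_n+o_p(1)$ along any random sequence on which $M=o_p(1)$.

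Comparison with $(\beta_0,h_0)$ gives $M(\hat\beta,\hat h)=O_p(n^{-1/2})$. By B3,

$$M(\hat\beta,\hat h)=\Gamma(\hat\beta-\beta_0)+M(\beta_0,\hat h)+o_p(|\hat\beta-\beta_0|).$$

Projecting on $\mathcal T^\perp$ and using B4 gives $\hat\beta-\beta_0=O_p(n^{-1/2})$. Let $\mathcal K=\Gamma\mathbb R^k+\mathcal C$, a convex cone that is closed by B4. Then

$$\sqrt nM_n(\hat\beta,\hat h)=G_n+\xi_n+o_p(1),\qquad \xi_n=\sqrt n\{\Gamma(\hat\beta-\beta_0)+M(\beta_0,\hat h)\}\in\mathcal K.\tag{15}$$

The points $\xi=\Gamma b+cM(\beta_0,h)$, with $c\ge0$, are dense in $\mathcal K$. Fix one, and evaluate the criterion at $(\beta_0+b/\sqrt n,\ h_0+c(h-h_0)/\sqrt n)$. There $M\to0$ by B1. By B3 and affinity in $h$, $\sqrt nM_n=G_n+\xi+o_p(1)$.

Since $G_n$ is tight, finitely many such $\xi$ approximate the projection $\Pi_{\mathcal K}(-G_n)$ to any given accuracy, with probability as close to one as desired. Hence $\|G_n+\xi_n\|_{\mathbb H}\le\operatorname{dist}(-G_n,\mathcal K)+o_p(1)$. By convexity of $\mathcal K$,

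$$\|\xi_n-\Pi_{\mathcal K}(-G_n)\|_{\mathbb H}^2\le\|G_n+\xi_n\|^2_{\mathbb H}-\operatorname{dist}^2(-G_n,\mathcal K)=o_p(1).$$

Because $\sqrt n(\hat\beta-\beta_0)=\langle S,S\rangle^{-1}\langle S,\xi_n\rangle$, the continuous mapping theorem gives the limit law.

If $\mathcal C=\mathcal T$, then $\mathcal K$ is a linear space that contains $\mathcal T$ and the components of $S$. The vector $G_n+\Pi_{\mathcal K}(-G_n)$ is orthogonal to it. This gives both remaining claims. ∎

### A.7 Proof of Theorem 4

We use the following fact repeatedly. If affine maps $L_n$ tend to the identity, then $g\circ L_n\to g$ in $L^2(\mathbb R^d)$ for $g\in L^2(\mathbb R^d)$, and locally in $L^2$ for bounded $g$. Note that $v_{\beta+b}=v_\beta\circ L_b$, where $L_b(x)=(x_1+x_2b,x_2)$ preserves volume.

**B1.** Each coordinate of $x\mapsto y(v_\beta(x)+u)$ is the indicator of an intersection of $J$ half-spaces, so these functions form a VC class. By the Glivenko–Cantelli theorem for polyhedra, applied to $F$, each $p_F\circ v_\beta$ is a pointwise limit of their convex combinations. The class of all $p_F\circ v_\beta$ thus has a finite uniform entropy integral and is Donsker (VW, Corollary 2.6.12 and Theorem 2.10.3). Continuity of $M(\beta,F_0)$ follows from the fact above.

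**B2.** The space $\mathbb H$ is a product of tensor products of $H_0^1[0,1]$. It embeds continuously in $H^1_0(\mathcal X)^J$, and it contains all $C^d$ functions with compact support in the interior of $\mathcal X$. In particular it is dense in $L^2(P)$.

Let $M(\beta_n,F_n)\to0$, and put $g_n=p_{F_n}\circ v_{\beta_n}$. The sequence $g_n$ is relatively compact in $L^2(P)$, and by density its only limit point is $p_0$. So $g_n\to p_0$.

Suppose that $\beta_n\to\beta\ne\beta_0$ along a subsequence. The function $g_n$ is invariant in the directions of $\ker v_{\beta_n}$. Passing to the limit, the distributional derivatives of $p_0$ vanish in the directions of $\ker v_\beta$. They also vanish in the directions of $\ker v_{\beta_0}$. These two spaces span $\mathbb R^d$, so $p_0$ is constant, a contradiction.

**B3.** For $q\in\mathbb H$, extend $\varphi=qf$ by zero. Then $\|\varphi\|_{H^1(\mathbb R^d)}\le C\|q\|_{\mathbb H}$. Put $b=\beta_n-\beta_0$. A change of variables gives

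$$\begin{aligned}
\langle q,M(\beta_n,F_n)-M(\beta_0,F_n)\rangle&=\int g_n'(\varphi\circ L_b-\varphi)\,dx\\
&=\int_0^1\!\!\int_{\mathcal X}(g_n\circ L_{-tb})'(D_1\varphi)\,x_2b\;dx\,dt.
\end{aligned}$$

The $g_n$ are uniformly bounded and converge to $p_0$ in $L^2(\mathcal X)$. Hence $g_n\circ L_{-tb}\to p_0$ in $L^2(\mathcal X)$, uniformly in $t\in[0,1]$. By the Cauchy–Schwarz inequality, B3 holds with

$$\langle q,\Gamma b\rangle=\int_{\mathcal X}p_0'\,D_1(qf)\,x_2b\;dx.$$

**B4.** Suppose that $\Gamma b\in\mathcal T$ and $b_l\neq0$. Fix $j\le J$. Let $\zeta\in\ker v_{\beta_0}$ be the direction whose $x_2$ component has a one in position $(j,l)$ and zeros elsewhere. For a smooth $\mathbb R^J$-valued function $\chi$ with compact support in the interior of $\mathcal X$, put $q=(\partial_\zeta\chi)/f\in\mathbb H$.

Every bounded function of $v_{\beta_0}$ integrates to zero against $\partial_\zeta\chi$, so $q\perp\mathcal T$. Integration by parts in the direction $\zeta$ gives

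$$0=\langle q,\Gamma b\rangle=-b_l\int p_0'\,\partial_{x_{1j}}\chi\;dx.$$

Thus $D_1p_0=0$. Since $p_0$ is also invariant along $\ker v_{\beta_0}$, it is constant, a contradiction.

**Full support.** If $F_0$ has full support, the probability of alternative $0$ is strictly decreasing in the direction $(1,\dots,1)$ of the index. So $p_0$ is not almost surely constant.

Let $q\in\mathbb H$ satisfy $E[q'(p_0-p_F\circ v_{\beta_0})]\ge0$ for all $F$. The function $a(u)=E[q(X)'y(v_{\beta_0}(X)+u)]$ is continuous, because $v_{\beta_0}(X)$ has a density. Taking point masses for $F$ gives $a\le\int a\,dF_0$. Hence $a$ is constant on the support of $F_0$, which is $\mathbb R^J$. Equality thus holds for all $F$, and $\mathcal C=\mathcal T$. ∎

### A.8 Proof of Theorem 5

**Step 1: The bound.** By Rademacher's theorem and dominated convergence,

$$\|p_{F_0}\circ v_{\beta_0+b}-p_0-Rb\|=o(|b|).\tag{16}$$

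If $\mathcal Ib=0$, then $Rb\in T$, so $Dp_{F_0}(v)x_2b$ is a function of $v=v_{\beta_0}(x)$ alone. For $b\ne0$ this forces $Dp_{F_0}=0$ almost everywhere on $v_{\beta_0}(\mathcal X)$, which is impossible. So $\mathcal I$ is nonsingular.

For $c\geq0$, the path $(\beta_0+tb,\ F_0+tc(F-F_0))$ has score

$$\{Rb+c(p_F\circ v_{\beta_0}-p_0)\}'\Sigma^{-1}(Y-p_0).$$

These scores form a convex cone. The function $\mathcal I^{-1}s'(Y-p_0)$ lies in their closed span, has inner product $b$ with each of them, and is orthogonal to all scores for the law of $X$. It is therefore the efficient influence function.

**Step 2: The first half.** Let $G_n'=G_n+\sqrt n\,\Gamma(\hat\beta-\beta_0)$, which is tight, and put $\delta_n=\operatorname{dist}(G_n',\mathcal T)$. By C2, $\kappa(p_{F_0}\circ v_{\hat\beta})\to\kappa(p_0)$ in probability, so (10) is $O_p(1)$ at $F_0$. Hence $M=o_p(1)$ at the minimizer, and B2 gives $\|\tilde p-p_0\|=o_p(1)$. As in (15), the first term of (10) at the minimizer is at least $\delta_n-o_p(1)$.

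Now use the competitors $F_0+c(F-F_0)/\sqrt n$, where $F$ is any distribution convolved with a nondegenerate normal law. The points $cM(\beta_0,F)$ are dense in $\mathcal C=\mathcal T$. For such $F$, $\kappa(p_F\circ v_\beta)$ is bounded on $\mathfrak B$. By convexity, the value of $\kappa$ at each competitor is at most $\kappa(p_0)+o_p(1)$. The tightness argument of A.6 shows that the infimum of (10) is at most $\delta_n+\kappa(p_0)+o_p(1)$. Therefore

$$\kappa(\tilde p)\le\kappa(p_0)+o_p(1).$$

Both terms of $\kappa$ are lower semicontinuous in $L^2$, so each converges in probability to its value at $p_0$. Weak convergence together with convergence of norms gives $\|D_1\tilde p-D_1p_0\|=o_p(1)$. So $\|\tilde R-R\|=o_p(1)$, and $\tilde\Sigma\ge c_0I$ with probability tending to one, for some $c_0>0$.

Condition on the first half. It suffices to treat deterministic sequences with these properties and with $\hat\beta=\beta_0+b_n$, where $b_n=O(n^{-1/2})$. In Steps 3 and 4 we fix a column and drop the index $l$.

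**Step 3: Nearly balanced weights.** Let $\mathcal D_n=\{(p_F-p_{F'})\circ v_{\hat\beta}\}$, a symmetric convex class. Let $x_c$ be the center of $\mathcal X$, and define

$$\Lambda_n(x)=x_c+(1+n^{-1/4})(L_{b_n}x-x_c),\qquad s_n=\frac{(sf1_{\mathcal X})\circ\Lambda_n}{f}.$$

For large $n$ we have $\Lambda_n^{-1}\mathcal X\subset\mathcal X$, and $\|s_n-s\|\to0$. The function $v_{\hat\beta}\circ\Lambda_n^{-1}$ is a positive multiple of $v_{\beta_0}$ plus a constant. The family $\{p_F\}$ is invariant under such changes of its argument. Since $s\perp T$, a change of variables gives $P[s_n'g]=0$ for all $g\in\mathcal D_n$.

By the minimax theorem,

$$\min_{\|r\|_n\le n^{-1/4}}\sqrt n\,N(s_n-r)=\sup_{g\in\mathcal D_n}\big\{\mathbb G_n[s_n'g]-n^{1/4}\|g\|_n\big\}.$$

All $\mathcal D_n$ lie in one bounded class with a finite uniform entropy integral. The maximal inequality (VW, Theorem 2.14.1) gives $E\sup_g|\mathbb G_n[(s_n-s)'g]|\le C\|s_n-s\|$, and the class $\{s'g\}$ is Donsker. Moreover, $\|s'g\|\to0$ as $\|g\|\to0$, and $\|g\|_n-\|g\|=o_p(1)$ uniformly in $g$. Splitting the supremum according to whether $\|g\|<\eta$, as in A.2, shows that it is $o_p(1)$. So there are weights $u^\circ$ with $\|u^\circ-s\|_n=o_p(1)$ and $\sqrt nN(u^\circ)=o_p(1)$.

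**Step 4: The optimal weights.** Compare (11) at $\hat u$ and $u^\circ$, and expand its quadratic part around $s$. This gives

$$c_0\|\hat u-s\|_n^2+nN(\hat u)^2\le2\big|\mathbb P_n[(\hat u-s)'(\tilde\Sigma s-\tilde R)]\big|+o_p(1).$$

Fix $\eta>0$. Because $\Sigma s-R\in T$, it is within $\eta$ of $c(p_F-p_{F'})\circ v_{\beta_0}$ for some $c\geq0$, $F$ and $F'$. Let $g_n=(p_F-p_{F'})\circ v_{\hat\beta}$. Then

$$\|\tilde\Sigma s-\tilde R-cg_n\|_n\le\eta+o_p(1),\qquad |\mathbb P_n[\hat u'g_n]|\le N(\hat u),\qquad \mathbb P_n[s'g_n]=o_p(1).$$

The right side of the preceding inequality is thus at most $2(\eta+o_p(1))\|\hat u-s\|_n+2cN(\hat u)+o_p(1)$. Since $\eta$ is arbitrary,

$$\|\hat u-s\|_n=o_p(1),\qquad N(\hat u)=o_p(n^{-1/2}).\tag{17}$$

**Step 5: The one-step estimator.** By (17), $\hat{\mathcal I}\to\mathcal I$ in probability. Write

$$\mathbb P_n[\hat u'(Y-\tilde p)]=\mathbb P_n[\hat u'(Y-p_0)]+\mathbb P_n[\hat u'(p_0-p_{F_0}\circ v_{\hat\beta})]+\mathbb P_n[\hat u'(p_{F_0}\circ v_{\hat\beta}-\tilde p)].$$

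The weights do not depend on the outcomes of the second half. By (17) and the conditional Chebyshev inequality, the first term is $\mathbb P_n[s'(Y-p_0)]+o_p(n^{-1/2})$. By (16), (17) and Markov's inequality, the second is $-\mathcal Ib_n+o_p(n^{-1/2})$. Each coordinate of the third is bounded by $N(\hat u_l)=o_p(n^{-1/2})$.

The one-step estimator therefore equals $\beta_0+\mathcal I^{-1}\mathbb P_n[s'(Y-p_0)]+o_p(n^{-1/2})$, where $\mathbb P_n$ refers to the second half. Averaging over the two halves completes the proof. ∎

### A.9 Proof of Theorem 6

Let $\mathbb P_n^*$ be the empirical measure of the resample. On a Donsker class, $\sqrt n(\mathbb P_n^*-\mathbb P_n)$ has the same Gaussian limit as $\mathbb G_n$ (VW, Theorem 3.6.1). So $\sqrt n(\mathbb P_n^*-P)$ satisfies (12) under the joint law of the data and the resample. The analogue of $G_n$ is tight, because its covariance operator is at most twice that of $G$.

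The proofs of (7) and (9) use no other property of $\mathbb P_n$. Writing $\psi$ for the relevant influence function, we obtain $\hat\beta^*-\beta_0=\mathbb P_n^*\psi+o_p(n^{-1/2})$ under the joint law. Subtracting the expansion of $\hat\beta$ gives

$$\sqrt n(\hat\beta^*-\hat\beta)=\sqrt n(\mathbb P_n^*-\mathbb P_n)\psi+o_p(1).$$

By Markov's inequality, the remainder also tends to zero conditionally on the data, in probability. The bootstrap central limit theorem for means and Pólya's theorem finish the proof. ∎
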